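# Instance-Optimal Posterior Sampling for One-Bit Compressed Sensing: Sharp Rates, Prior Mismatch and Adversarial Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider recovering a random unit vector from $m$ Gaussian sign measurements with noise level $\sigma$, when its distribution is known only up to a transport error $\varepsilon$. If most of that distribution is covered by $e^k$ caps of radius $\eta$, we prove that posterior sampling has error of order at most

$$
\eta+\frac km+\sqrt{\frac{(\sigma+\sigma^2)k}{m}}+\sqrt{\varepsilon\min\{1,\sigma\}}+\frac{\varepsilon^3}{\sigma^2},
$$

and that no term can be improved. This lowers the sample complexity of Ma, Wu and Liu by a factor between $\eta^{-1}$ and $\eta^{-2}$, and it determines how much mismatch posterior sampling tolerates. The bound follows from an instance-optimality theorem: below the mismatch threshold, posterior sampling competes, for every prior, with the best estimator that knows the prior exactly. We also show that replacing the log-likelihood by a bounded loss reduces the last two terms to $\varepsilon$. The resulting sampler remains instance optimal and withstands adversarial noise both before and after quantization.

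## 1 Introduction

Compressed sensing uses the structure of a signal to reconstruct it from few measurements. In one-bit compressed sensing [4], each measurement is reduced to its sign:

$$
y=\operatorname{sign}(Ax^*+\xi)\in\{-1,+1\}^m. \tag{1}
$$

Here $x^*\in\mathbb S^{n-1}$ has distribution $R$, the matrix $A$ has i.i.d. $\mathcal N(0,1)$ entries and rows $a_i^\top$, and $\xi\sim\mathcal N(0,\sigma^2I_m)$. These three objects are independent.

In the distributional approach, the structure is supplied by a learned approximation $P$ of $R$, and the reconstruction is drawn from the posterior $P(\cdot\mid y,A)$. Ma, Wu and Liu [1] bounded the sample complexity of this estimator by an approximate covering number of $R$. Their upper and lower bounds differ by powers of the accuracy, and they leave adversarial noise as an open problem. We therefore ask: how many measurements does posterior sampling need for a given prior, and how wrong can the prior and the noise model be?

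### 1.1 Related works

For sparse and other structured sets, error of order $1/m$ up to logarithms and robustness to sign flips are well studied [5–9]. Ranges of generative models are treated in [10]. For signals ranging over the whole sphere, Hsu and Mazumdar [11] identified three noise regimes in logistic regression, up to logarithms, and Kuchelmeister and van de Geer [12] obtained related rates for probit data. The same three regimes appear below. These works concern sets of signals rather than an arbitrary prior known only approximately.

We use several ideas from Bayesian statistics. Posterior contraction through tests and local prior mass ratios appears in [13–15]. Gibbs and tempered posteriors are analyzed in [16–18], and Baraud [15] constructs robust posteriors from tests. Small-ball lower bounds on the Bayes risk appear in [17, 19]. Grünwald and Langford [20] and Grünwald and van Ommen [21] showed that a mixture of bad hypotheses can mislead a misspecified posterior. Our mismatch lower bound is a quantitative instance of that mechanism.

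The closest works are [1] and [2]. Jalal, Karmalkar, Dimakis and Price [2] introduced approximate covering numbers and proved an instance-optimality theorem for linear measurements. Adcock and Huang [3] extended their upper bound to more general linear models. From [1] we take the Hamming test and the Rényi change of measure along a coupling, and we sharpen both. We also use the test differently: it validates a single arbitrary estimator on held-out measurements, so no union bound over a cover is needed at that step.

### 1.2 Contributions

- Section 3.1 proves that posterior sampling with a mismatched prior is instance optimal among estimators using Gaussian sign measurements, and derives the rate in the abstract.
- Section 3.2 proves matching worst-case lower bounds for the number of measurements and for the mismatch.
- Section 4 gives a modified sampler that tolerates mismatch of the order of the target accuracy, as well as adversarial noise.

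The table compares the requirements of ordinary posterior sampling for error $O(\eta)$ at constant confidence, where $k$ is the logarithm of the approximate covering number. Every entry in our two columns is sharp.

| Noise level | $m$ in [1] | $m$ here | Mismatch in [1] | Mismatch here |
|---|---|---|---|---|
| $\sigma\le\eta$ | $k/\eta^2$ | $k/\eta$ | $\sigma\eta$ | $\sigma^{2/3}\eta^{1/3}$ |
| $\eta\le\sigma\le1$ | $k\sigma^2/\eta^4$ | $k\sigma/\eta^2$ | $\eta^2$ | $\eta^2/\sigma$ |
| $\sigma\ge1$ | $k\sigma^2/\eta^4$ | $k\sigma^2/\eta^2$ | $\eta^2$ | $\eta^2$ |

## 2 Preliminaries

The letter $C$ denotes a large absolute constant that may change between occurrences. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $p_x$ for the law of one pair $(a_i,y_i)$ when the signal is $x$.

**Definition 1 (Distance and covering number [1, 2]).** Let $d(x,z)=\pi^{-1}\arccos\langle x,z\rangle$, so that $2d(x,z)\le\|x-z\|_2\le\pi d(x,z)$. Let $B(x,r)=\{w:d(x,w)\le r\}$. The number $\operatorname{Cov}_{\eta,\delta}(R)$ is the least number of caps of radius $\eta$ whose union has $R$-mass at least $1-\delta$.

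**Definition 2 (Recoverable prior).** The prior $R$ is *$(m_0,\eta,\delta_0)$-recoverable* if some estimator $\widetilde x\in\mathbb S^{n-1}$, based on $m_0$ measurements from (1), satisfies $\Pr(d(x^*,\widetilde x)>\eta)\le\delta_0$. The estimator may be randomized and may depend on $R$ and $\sigma$.

**Definition 3 (Prior mismatch).** For $\varepsilon\in[0,1]$, the prior $P$ is *$(\varepsilon,\delta)$-close* to $R$ if there is a coupling $(x^*,z^*)$ of $R$ and $P$ under which

$$
G=\{d(x^*,z^*)\le\varepsilon\}
$$

has probability at least $1-\delta$. We take the pair independent of $(A,\xi)$.

By Markov's inequality, the Wasserstein assumption $\mathcal W_{p,\mathrm{geo}}(R,P)\le\rho$ of [1] implies $(\rho/\delta^{1/p},\delta)$-closeness.

**Definition 4 (Rate functions).** Let $v(r)=\min\{1,r+\sigma\}$ and

$$
\psi(r)=\frac{r^2}{r+\sigma+\sigma^2},\qquad
\Gamma(s,t)=\frac{t^2(t-s)^2}{(t+\sigma)^2v(t)}.
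$$

For $\sigma>0$, also let

$$
K(\varepsilon)=\frac{\varepsilon^2v(\varepsilon)}{\sigma^2},\qquad
\Lambda(\varepsilon)=\sqrt{\varepsilon\min\{1,\sigma\}}+\frac{\varepsilon^3}{\sigma^2}.
$$

The ratio $\psi(r)/r$ is nondecreasing, the ratio $\psi(r)/r^2$ is nonincreasing, and $\Lambda(\varepsilon)\ge\varepsilon$ on $[0,1]$.

**Definition 5 (Disagreement function [1]).** Let

$$
f_\sigma(r)=\frac1\pi\arccos\frac{\cos\pi r}{\sqrt{1+\sigma^2}}.
$$

Sheppard's formula states that centered jointly Gaussian variables with correlation $\varrho$ have different signs with probability $\pi^{-1}\arccos\varrho$. Hence, under $p_x$, we have $y_i\ne\operatorname{sign}(a_i^\top w)$ with probability $f_\sigma(d(x,w))$.

## 3 Main results

We first give sufficient conditions for recovery and then show that they cannot be relaxed. The matrix $A$ is Gaussian throughout.

### 3.1 Upper bound

**Theorem 3.1 (Instance-optimal one-bit posterior sampling).** Let $\sigma,\eta>0$, $c>1$, $(c+1)\eta\le1$ and $\zeta\in(0,1)$. Let $P$ be $(\varepsilon,\delta)$-close to $R$, and draw $\widehat x\sim P(\cdot\mid y,A)$. Set

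$$
\Gamma=\Gamma(\eta,c\eta),\qquad
\kappa=\frac{K(\varepsilon)}{\Gamma},\qquad
m_\zeta=\Big(1+\frac{\varepsilon^2}{\sigma^2}\Big)\frac{\log(2/\zeta)}{\Gamma},
$$

and let $F=\{d(x^*,\widehat x)\ge(c+1)\eta+\varepsilon\}$. There is an absolute constant $C$ such that the following hold whenever $\kappa\le1/C$.

**(a)** If $R$ is $(m_0,\eta,\delta_0)$-recoverable and $m\ge(1+C\kappa)m_0+Cm_\zeta$, then $\Pr(F)\le\delta_0+\delta+\zeta$.

**(b)** If $R$ is $(m_0,\eta,\delta_0)$-recoverable and $m\ge2m_0$, then $\Pr(F)\le2\delta_0+2\delta+C\kappa^{1/3}$.

**(c)** If

$$
m\ge C\,\frac{c\eta+\sigma+\sigma^2}{(c-1)^2\eta^2}\log\operatorname{Cov}_{\eta,\delta}(R)+Cm_\zeta,
$$

then $\Pr(F\mid A)\le2\delta+\zeta$ with probability at least $1-\zeta$ over $A$.

**Corollary 3.2 (Error rate).** Let $\sigma,\eta>0$, $\delta\le0.01$ and $k=1+\log\operatorname{Cov}_{\eta,\delta}(R)$. If $P$ is $(\varepsilon,\delta)$-close to $R$, then for every $m\ge1$, with probability at least $0.9$,

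$$
d(x^*,\widehat x)\lesssim\eta+\frac km+\sqrt{\frac{(\sigma+\sigma^2)k}{m}}+\Lambda(\varepsilon). \tag{2}
$$

*Remark 1.* Let $\bar\eta=\eta+\varepsilon$ and $\Delta=f_\sigma(c\bar\eta)-f_\sigma(\bar\eta)$. Theorem 3.1 of [1] reaches the conclusion of (c), with $\bar\eta$ in place of $\eta$, under the conditions

$$
\varepsilon^2/\sigma^2\lesssim\Delta^2,\qquad
m\gtrsim\Delta^{-2}\log\big(2\operatorname{Cov}_{\eta,\delta}(R)/\zeta\big).
$$

Lemma 3.3 gives $\Gamma(\bar\eta,c\bar\eta)\asymp\Delta^2/v(c\bar\eta)$, and the fraction in (c) is at most $1/\Gamma$ (Appendix A.5). Thus (c) contains that theorem, up to absolute constants in the hypotheses.

*Remark 2.* When $P=R$, part (b) is the familiar consequence of the exchangeability of $x^*$ and $\widehat x$. The content of (a) and (b) is that the comparison survives mismatch, with no complexity assumption on either prior. The coefficient of $m_0$ in (a) tends to one as $\kappa\to0$.

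The proof has four ingredients. The first is the Hamming test of [1], analyzed with its variance taken into account. In Lemmas 3.3, 3.5 and 3.6, assume $0\le s<t$ and $s+t\le1$.

**Lemma 3.3 (Hamming test).** For $\sigma\ge0$,

$$
f_\sigma(t)-f_\sigma(s)\asymp\frac{t(t-s)}{t+\sigma},\qquad f_\sigma(t)\asymp v(t). \tag{3}
$$

Given $m_1$ measurements of $x$ and a fixed $w$, let $V_w$ be the event that the fraction of indices with $y_i\ne\operatorname{sign}(a_i^\top w)$ is below $(f_\sigma(s)+f_\sigma(t))/2$. If $d(x,w)\le s$, then $\Pr(V_w^c)\le e^{-m_1\Gamma(s,t)/C}$. If $d(x,w)\ge t$, the same bound holds for $\Pr(V_w)$.

Next we compute the cost of mismatch. The divergence before quantization, which is used in [1], has order $\varepsilon^2/\sigma^2$. After quantization, only the rows close to the decision boundary contribute, and these form a fraction of order $v(\varepsilon)$.

**Lemma 3.4 (Divergence after quantization).** Let $\sigma>0$, $d(x,z)\le\varepsilon$ and $\lambda=\min\{1,\sigma^2/(40\varepsilon^2)\}$, with $\lambda=1$ if $\varepsilon=0$. Then

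$$
\mathbb E_{p_x}\Big(\frac{dp_x}{dp_z}\Big)^\lambda\le e^{C\lambda K(\varepsilon)},\qquad
\operatorname{KL}(p_x\|p_z)\le CK(\varepsilon).
$$

If $d(x,z)=\varepsilon\le1/2$, then also $\operatorname{KL}(p_x\|p_z)\gtrsim K(\varepsilon)$.

A competing estimator may fail with constant probability, which is too large to survive a change of measure. However, it is exponentially unlikely both to be wrong and to pass a test on fresh measurements. This is the key step.

**Lemma 3.5 (Transfer by validation).** Let $\sigma>0$, let $\widetilde x$ be any estimator computed from the first $m_0$ measurements, and let $m_1=m-m_0\ge1$. With $\lambda$ as in Lemma 3.4,

$$
\begin{aligned}
&\Pr\big(G,\ d(x^*,\widetilde x)\le s,\ d(\widehat x,\widetilde x)\ge t\big)\\
&\qquad\le e^{-m_1\Gamma(s,t)/C}
+\exp\Big(\frac{\lambda}{1+\lambda}\Big[CmK(\varepsilon)-\frac{m_1\Gamma(s,t)}{C}\Big]\Big).
\end{aligned}
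$$

The split occurs only in the analysis, and $\widehat x$ uses all $m$ measurements. Finally, a cover provides a competitor with the optimal rate. Let $g(u)=2\Phi(u/\sigma)-1$, with $g=\operatorname{sign}$ when $\sigma=0$.

**Lemma 3.6 (Least squares on a cover).** Let $\sigma\ge0$. The quantity $\mathbb E(g(a_i^\top x)-g(a_i^\top w))^2$ is an increasing function $D(r)$ of $r=d(x,w)$, and $D(r)\asymp\psi(r)$. Suppose that the signal $x$ is within distance $s$ of a fixed set of $N$ points. If $\widetilde x$ minimizes $\sum_{i\le m_0}(y_i-g(a_i^\top w))^2$ over that set, then

$$
\Pr(d(x,\widetilde x)>t)\le N\exp\Big(-\frac{m_0(t-s)^2}{C(t+\sigma+\sigma^2)}\Big).
$$

Appendix A proves these lemmas and combines them.

### 3.2 Lower bound

There are two obstructions. The first applies to every estimator, and the second is specific to ordinary posterior sampling.

**Theorem 3.7 (Matching lower bounds).**

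**(a)** Let $\sigma\ge0$, $0<\eta\le1/7$, $N\ge16$ and $n\ge1+16\log N$. There is a prior, uniform on $N$ points with pairwise distances in $(2\eta,7\eta]$, for which every estimator satisfies

$$
\Pr(d(x^*,\widetilde x)\le\eta)\le N^{-1/2}e^{Cm\psi(\eta)}.
$$

In particular, success probability $1/2$ requires $m\gtrsim(\log N)/\psi(\eta)$.

**(b)** Let $\sigma>0$, $0<\varepsilon\le1/2$, $\delta\in(0,1)$ and $0<r\le\min\{1/4,\Lambda(\varepsilon)/C\}$. Let $R$ be a point mass at $x$. Let $P$ give mass $1-\delta$ to a point $z$ with $d(x,z)=\varepsilon$, and spread the remaining mass uniformly over $\{w:d(x,w)=r\}$. Then $P$ is $(\varepsilon,\delta)$-close to $R$, and

$$
\lim_{m\to\infty}\lim_{n\to\infty}\Pr\big(d(x^*,\widehat x)=r\big)=1.
$$

*Remark 3 (Comparison with the upper bound).* Part (a) shows that both terms containing $k$ in (2) are necessary once $k\ge1+\log16$. The term $\eta$ is also necessary, because the prior in (a) lies in a single cap of radius $7\eta$ however large $N$ is. Part (b) accounts for $\Lambda(\varepsilon)$. Hence (2), truncated at one, is the worst-case error of posterior sampling over priors and dimensions.

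Taking $\delta\le\varepsilon^p$ in (b) gives $\mathcal W_{p,\mathrm{geo}}(R,P)\le2\varepsilon$, so the obstruction persists under Wasserstein assumptions of any finite order. Less noise can therefore be harmful: the error can be of constant order when $\sigma\le\varepsilon^{3/2}$.

*Remark 4.* The covering number does not determine the sample complexity of an individual prior. The uniform prior on $N$ orthonormal vectors has the same $\operatorname{Cov}_{\eta,\delta}$ as the prior in (a). Yet Lemma 3.6, with $s=0$ and $t=1/4$, recovers its signal exactly from $O((1+\sigma)^2\log N)$ measurements, independently of $\eta$. Parts (a) and (b) of Theorem 3.1 capture such differences.

When $\sigma$ is small, the divergence between two signals is too large to give (a). We compare them instead with a smoother reference law.

**Lemma 3.8 (Reference law for a cap).** For $\sigma\ge0$ and $0<r\le2$, there are laws $q_w$, depending measurably on $w$, such that

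$$
\mathbb E_{q_w}(dp_x/dq_w)^2\le e^{C\psi(r)}\qquad\text{for every }x\in B(w,r).
$$

It follows that successful recovery under $R$ restricts the growth of cap masses under every nearby prior. We use this again in Section 4.

**Lemma 3.9 (Recovery controls cap masses).** Let $\sigma\ge0$, and let $\widetilde x$ be any estimator using $m_0$ measurements. For $\eta,L>0$ and $0<r\le2$,

$$
\Pr\Big(G,\ d(x^*,\widetilde x)\le\eta,\ P(B(x^*,r))>e^LP(B(x^*,2\eta+\varepsilon))\Big)
\le e^{Cm_0\psi(r)-L/2}.
$$

The proofs are in Appendix B.

## 4 Algorithm for adversarial noise

We now allow $\sigma\ge0$ and add an adversary who knows $x^*$, $A$, $\xi$ and both priors. The adversary chooses $\xi'$ with $\|\xi'\|_2\le\nu\sqrt m$, and then produces $y$ by flipping at most $\tau m$ entries of

$$
\operatorname{sign}(Ax^*+\xi+\xi').
$$

The noise is purely adversarial when $\sigma=0$. Using fresh randomness, we draw $\widehat x$ from the Gibbs posterior

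$$
\Pi(dw\mid y,A)\propto\exp\Big(-\frac18\sum_{i=1}^m\big(y_i-g(a_i^\top w)\big)^2\Big)P(dw). \tag{4}
$$

This rule needs only $P$ and $\sigma$. For $\sigma=0$ it is the exact posterior of the model in which signs are flipped independently with probability $1/(1+\sqrt e)$. Define

$$
\omega=(1+\sigma)^{1/3}\nu^{2/3}+(1+\sigma)\tau\sqrt{\log\big(e+\min\{1,\sigma\}/\tau\big)},
$$

where the second term is zero if $\tau=0$.

**Theorem 4.1 (Robust instance optimality).** Let $\eta>0$ and $\zeta\in(0,1)$. Let $P$ be $(\varepsilon,\delta)$-close to $R$, and draw $\widehat x$ from (4).

**(a)** Suppose that $R$ is $(m_0,\eta,\delta_0)$-recoverable in the uncorrupted model. If

$$
r\ge\eta+\varepsilon+\omega,\qquad m\ge Cm_0+\frac{\log(2/\zeta)}{\psi(r)},
$$

then $\Pr(d(x^*,\widehat x)>Cr)\le\delta_0+\delta+\zeta$.

**(b)** Let $k=\log\operatorname{Cov}_{\eta,\delta}(R)+\log(2/\zeta)$. For every $m\ge1$, with probability at least $1-2\delta-\zeta$,

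$$
d(x^*,\widehat x)\lesssim\eta+\frac km+\sqrt{\frac{(\sigma+\sigma^2)k}{m}}+\varepsilon+\omega. \tag{5}
$$

**Proposition 4.2 (Cost of adversarial noise).** For $n\ge2$, there are a two-point prior and an adversary such that, for every $m$, every estimator has error

$$
\gtrsim\min\{1,\ (1+\sigma)^{1/3}\nu^{2/3}+(1+\sigma)\tau\}
$$

with probability at least $1/4$.

*Remark 5.* The term $\varepsilon$ is also necessary. The $N$ point masses in Theorem 3.7(a) are all $(7\eta,0)$-close to a single $P$. For large $N$, averaging shows that any rule given only this $P$ has error above $\eta$ with probability at least $1/2$ on one of them. Thus (5) is optimal among all estimators in the worst case, except possibly for the logarithm multiplying $\tau$. That logarithm is bounded when $\sigma\lesssim\tau$. By Theorem 3.7(b), the ordinary posterior violates (5) even without an adversary.

To prove Theorem 4.1, we bound the adversary's influence on each candidate by a quantity that does not depend on its strategy. We then sum over shells around $x^*$, whose prior masses are controlled by Lemma 3.9.

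**Lemma 4.3 (Influence of the adversary).** Fix a signal $x$ and a point $w$ with $\rho=d(x,w)>0$. Let $y^0=\operatorname{sign}(Ax+\xi)$ and $h_i=g(a_i^\top w)-g(a_i^\top x)$. There is a measurable function $U_w$ of $(x,w,A,\xi)$ such that, for every admissible $y$,

$$
\sum_{i:\,y_i\ne y_i^0}|h_i|\le U_w,\qquad
\mathbb Ee^{U_w}\le\exp\big(Cm\omega\psi(\rho)/\rho\big).
$$

The proofs are in Appendix C.

## 5 Conclusion

We determined the worst-case error of one-bit posterior sampling, at constant confidence, in terms of the covering number, the noise level and the prior mismatch. We also compared it with the best estimator for each individual prior. A bounded loss removes the excess sensitivity to mismatch and gives a positive answer, for the modified sampler, to the adversarial noise question of [1]. All our guarantees concern exact sampling, and we make no claim about running time. We have not determined the optimal dependence on $\zeta$ in Theorem 3.1, or whether the logarithm in $\omega$ can be removed.

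## A Upper bound proofs

**Proof roadmap.** Sections A.1 and A.2 analyze the one-bit channel. Section A.3 compares the posterior with an arbitrary estimator, and Section A.4 builds an estimator from a cover. Sections A.5 and A.6 deduce the theorem and its corollary.

We use Bernstein's inequality in the following form. Suppose that $m$ i.i.d. variables have variance at most $V$ and lie within $b$ of their mean. Then each one-sided deviation of their average by $u$ has probability at most $\exp(-mu^2/(2V+2bu/3))$.

For $\sigma>0$, unit vectors $x,z$ and a Gaussian row $a$, put

$$
S=\frac{a^\top(x+z)}{2\sigma},\qquad T=\frac{a^\top(x-z)}{\sigma}. \tag{6}
$$

These centered Gaussians are independent because $x+z\perp x-z$. The standard deviation of $T$ lies between $2d(x,z)/\sigma$ and $\pi d(x,z)/\sigma$. That of $S$ is $\cos(\pi d(x,z)/2)/\sigma$. In particular, $S$ has density at most $\sigma$ when $d(x,z)\le1/2$.

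### A.1 Proof of Lemma 3.3

On $(0,1)$ we have

$$
f_\sigma'(u)=\frac{\sin\pi u}{\sqrt{\sigma^2+\sin^2\pi u}}.
$$

For $u\le t$, this lies between $\sin(\pi u)/(\sigma+\pi t)$ and $Ct/(t+\sigma)$. Since $s+t\le1$,

$$
\int_s^t\sin\pi u\,du=\frac2\pi\sin\frac{\pi(t+s)}2\sin\frac{\pi(t-s)}2\ge\frac2\pi t(t-s).
$$

This proves the first estimate in (3). Taking $s=0$ and using $f_\sigma(0)=\pi^{-1}\arctan\sigma$ gives

$$
f_\sigma(t)\asymp\min\{1,\sigma\}+\frac{t^2}{t+\sigma}\asymp v(t).
$$

The number of disagreements is binomial with success probability $f_\sigma(d(x,w))$. By stochastic monotonicity, it suffices to consider the distances $s$ and $t$. In both cases each indicator has variance at most $f_\sigma(t)$. Bernstein's inequality bounds either error probability by

$$
\exp\Big(-\frac{m_1(f_\sigma(t)-f_\sigma(s))^2}{Cf_\sigma(t)}\Big),
$$

and (3) finishes the proof. ∎

### A.2 Proof of Lemma 3.4

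Given $a$, the probabilities of $y=1$ under the two laws are $p=\Phi(S+T/2)$ and $q=\Phi(S-T/2)$. Let

$$
M=p^{1+\lambda}q^{-\lambda}+(1-p)^{1+\lambda}(1-q)^{-\lambda}.
$$

Both Bernoulli laws arise by taking signs of unit-variance Gaussians whose means differ by $T$. The data processing inequality gives

$$
M\le e^{\lambda(1+\lambda)T^2/2}\le1+\lambda T^2e^{\lambda T^2}. \tag{7}
$$

If $|S|>4|T|$, then $S\pm T/2$ have the same sign and moduli in $[7|S|/8,9|S|/8]$. Jensen's inequality and the bound $\Phi(-u)\gtrsim e^{-0.55u^2}$ for $u\ge0$ yield

$$
M\le\Big(1+\frac{(p-q)^2}{q(1-q)}\Big)^\lambda
\le1+\lambda\frac{2T^2\phi(7S/8)^2}{\Phi(-9|S|/8)}
\le1+C\lambda T^2e^{-S^2/16}. \tag{8}
$$

Suppose that $d(x,z)\le1/2$. Use (7) on $\{|S|\le4|T|\}$ and (8) elsewhere. The density bound for $S$ gives

$$
\mathbb E[M\mid T]\le1+C\lambda T^2e^{\lambda T^2}\min\{1,\sigma(1+|T|)\}.
$$

Since $\lambda\operatorname{Var}T\le\pi^2/40<1/4$, we have $\mathbb E|T|^je^{\lambda T^2}\lesssim(\varepsilon/\sigma)^j$ for $j=2,3$. Hence $\mathbb EM\le1+C\lambda K(\varepsilon)$. If $d(x,z)>1/2$, then $v(\varepsilon)\ge1/2$, and (7) alone gives this bound. The upper bound on KL follows by Jensen's inequality.

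For the lower bound, we claim that the conditional KL divergence is $\gtrsim T^2$ whenever $|S|\le1+|T|/4$. If $|T|\le20$, both arguments of $\Phi$ lie in $[-16,16]$, so $|p-q|\gtrsim|T|$ and Pinsker's inequality applies. If $T>20$, then $p\ge1/2$ and $q\le\Phi(-T/8)\le e^{-T^2/128}$. The divergence is therefore at least

$$
p\log(1/q)-\log2\ge T^2/512.
$$

The case $T<-20$ is symmetric.

When $d(x,z)=\varepsilon$, the event $|T|\ge\varepsilon/\sigma$ has probability at least $1/2$. Since $\operatorname{Var}S\le\sigma^{-2}$, the independent event $|S|\le1+\varepsilon/(4\sigma)$ has probability $\gtrsim v(\varepsilon)$. Integrating over their intersection proves the lower bound. ∎

### A.3 Proof of Lemma 3.5

Let $\Pr'$ describe the experiment in which $(x^*,z^*)$ has the same law, but the measurements are generated from $z^*$. In both experiments, $\widetilde x$ and $\widehat x$ are obtained from the data by the same rules, with independent internal randomness. Under $\Pr'$ the prior $P$ is correct, so

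$$
(A,y,\widetilde x,\widehat x)\overset{\mathrm{law}}=(A,y,\widetilde x,z^*). \tag{9}
$$

Let $V=V_{\widetilde x}$ be the event of Lemma 3.3, evaluated on the last $m_1$ measurements. Given the pair $(x^*,z^*)$, these measurements are independent of $\widetilde x$ in both experiments. Let $H=m_1\Gamma(s,t)/C$ be the exponent in that lemma, and put $E=V\cap\{d(\widehat x,\widetilde x)\ge t\}$. Lemma 3.3 and (9) give

$$
\begin{aligned}
&\Pr(V^c,\ d(x^*,\widetilde x)\le s)\le e^{-H},\\
&{\Pr}'(E)={\Pr}'(V,\ d(z^*,\widetilde x)\ge t)\le e^{-H}.
\end{aligned} \tag{10}
$$

The likelihood ratio of the two experiments is $Z=\prod_{i\le m}(dp_{x^*}/dp_{z^*})(a_i,y_i)$. By Hölder's inequality and Lemma 3.4,

$$
\Pr(E\cap G)\le\big(\mathbb E'[Z^{1+\lambda}\mathbf1_G]\big)^{\frac1{1+\lambda}}\,{\Pr}'(E)^{\frac\lambda{1+\lambda}}
\le e^{\frac\lambda{1+\lambda}(CmK(\varepsilon)-H)}.
$$

The event in the lemma is contained in the union of $E\cap G$ and the first event in (10). ∎

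### A.4 Proof of Lemma 3.6

We have $g(u)=\mathbb E\operatorname{sign}(u+\xi_1)$. Applying Sheppard's formula with two independent copies of the noise gives

$$
\mathbb E\,g(a^\top x)g(a^\top w)=1-2f_{\sigma'}(d(x,w)),\qquad
\sigma'=\sqrt{2\sigma^2+\sigma^4}\asymp\sigma+\sigma^2.
$$

Thus $D(r)=4(f_{\sigma'}(r)-f_{\sigma'}(0))$. By (3),

$$
D(r)\asymp\psi(r),\qquad
\frac{(D(t)-D(s))^2}{D(t)}\asymp\frac{(t-s)^2}{t+\sigma+\sigma^2}. \tag{11}
$$

Choose a candidate $w_0$ with $d(x,w_0)\le s$. For a candidate $w$ with $r=d(x,w)>t$, let

$$
X_i=(y_i-g(a_i^\top w))^2-(y_i-g(a_i^\top w_0))^2.
$$

Since $\mathbb E[y_i\mid a_i]=g(a_i^\top x)$, we have $D(r)-D(s)\le\mathbb EX_i\le D(r)$. Also $|X_i|\le4$ and

$$
\mathbb EX_i^2\le16\,\mathbb E(g(a_i^\top w)-g(a_i^\top w_0))^2\le64D(r).
$$

Bernstein's inequality gives

$$
\Pr\Big(\sum_iX_i\le0\Big)\le\exp\Big(-\frac{m_0(D(r)-D(s))^2}{CD(r)}\Big).
$$

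The right side decreases in $r$ for $r\ge s$. Replace $r$ by $t$, apply (11), and sum over the candidates. ∎

### A.5 Proof of Theorem 3.1

*Part (a).* Apply Lemma 3.5 to the estimator in Definition 2, with $(s,t)=(\eta,c\eta)$. If $F$ occurs and $d(x^*,\widetilde x)\le\eta$, then $d(\widehat x,\widetilde x)\ge c\eta+\varepsilon$. Hence $\Pr(F)$ is at most $\delta_0+\delta$ plus the bound of that lemma.

Write $C_0$ for the constant in the theorem. The assumptions give $C_0\kappa m_0\le m_1$ and $C_0\kappa m_1\le m_1$, so $mK(\varepsilon)\le2m_1\Gamma/C_0$. For large $C_0$, the bound of the lemma is therefore at most $2e^{-\lambda m_1\Gamma/C}$. This is at most $\zeta$, because $m_1\ge C_0m_\zeta$ and $1/\lambda\le40(1+\varepsilon^2/\sigma^2)$.

*Part (b).* Keep the same $\widetilde x,s,t$ and the notation of Section A.3. Now $m_1\ge m/2$, so $H\gtrsim m\Gamma$. Apply the inequality $Zu\le Z\log Z-Z+e^u$ with $u=H\mathbf1_E$, and integrate over $G$ under $\Pr'$. Since $\Pr(G)=\Pr'(G)$,

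$$
H\Pr(E\cap G)\le CmK(\varepsilon)+e^H\,{\Pr}'(E)\le CmK(\varepsilon)+1.
$$

Together with (10), this gives

$$
\Pr(F)\le\delta_0+\delta+C\kappa+\frac C{m\Gamma}. \tag{12}
$$

For small $m\Gamma$ we use a second bound. By Pinsker's inequality and Lemma 3.4, $\Pr$ and $\Pr'$ differ by at most $\alpha=C\sqrt{\kappa m\Gamma}$ on every event contained in $G$. Using (9),

$$
\begin{aligned}
\Pr(F)&\le\delta_0+\delta+\alpha+{\Pr}'\big(d(z^*,\widetilde x)\ge c\eta+\varepsilon\big)\\
&\le\delta_0+2\delta+\alpha+{\Pr}'\big(G,\ d(x^*,\widetilde x)>\eta\big)\\
&\le2\delta_0+2\delta+2\alpha.
\end{aligned} \tag{13}
$$

Use (12) if $\kappa^{1/3}m\Gamma\ge1$, and (13) otherwise.

*Part (c).* Let $\Psi=(c-1)^2\eta^2/(c\eta+\sigma+\sigma^2)\le1$. For $t=c\eta\le1$ we have $v(t)\ge(t+\sigma)/(1+\sigma)$ and $t+\sigma+\sigma^2\le(t+\sigma)(1+\sigma)$. Thus

$$
\frac\Gamma\Psi\le\frac{t^2(1+\sigma)^2}{(t+\sigma)^2}\le1.
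$$

Let $\mathcal U$ be a union of $N=\operatorname{Cov}_{\eta,\delta}(R)$ caps of radius $\eta$ with $R(\mathcal U)\ge1-\delta$. Let $\widetilde x$ be the least squares estimator over their centers, computed from $m_0=\lfloor m/2\rfloor$ measurements. Set

$$
s'=\frac{(c+2)\eta}3,\qquad t'=\frac{(2c+1)\eta}3.
$$

Then $s'+t'=(c+1)\eta$ and $\Gamma(s',t')\asymp\Gamma$. Apply Lemma 3.6 at the radii $(\eta,s')$, and Lemma 3.5 at $(s',t')$ as in part (a). For a sufficiently large constant in the theorem, we obtain

$$
\Pr(F,\ G,\ x^*\in\mathcal U)\le Ne^{-m\Psi/C}+2e^{-\lambda m\Gamma/C}\le\zeta^2.
$$

By Markov's inequality, the conditional probability of this event given $A$ exceeds $\zeta$ with probability at most $\zeta$. The events $G^c$ and $\{x^*\notin\mathcal U\}$ are independent of $A$ and contribute at most $2\delta$. ∎

### A.6 Proof of Corollary 3.2

For $r>0$, let $\gamma(r)=r^4/(r+\sigma)^3$ if $\sigma\le1$, and $\gamma(r)=r^4/\sigma^2$ otherwise. Then $\gamma(r)/r$ is increasing, and

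$$
\Gamma(r,2r)\asymp\gamma(r)\quad(r\le1/3),\qquad
K(\varepsilon)\asymp\gamma(\Lambda(\varepsilon))\quad(0<\varepsilon\le1). \tag{14}
$$

The first relation follows from the definitions. For the second, there are three cases:

- If $\varepsilon\le\sigma\le1$, then $\Lambda\asymp\sqrt{\varepsilon\sigma}\le\sigma$, and both sides have order $\varepsilon^2/\sigma$.
- If $\sigma<\varepsilon$, then $\Lambda\asymp\varepsilon^3/\sigma^2\ge\sigma$, and both sides have order $\varepsilon^3/\sigma^2$.
- If $\sigma>1$, then $\Lambda\asymp\sqrt\varepsilon$, and both sides have order $\varepsilon^2/\sigma^2$.

Let $r$ be $L$ times the right side of (2), for a large absolute constant $L$. We may assume $r\le1/3$. Then $m\ge3L$, $\eta\le r/2$ and $m\psi(r)\ge Lk/2$. Lemma 3.6 at the radii $(r/2,r)$ shows that $R$ is $(\lfloor m/2\rfloor,r,0.02)$-recoverable.

By (14), $K(\varepsilon)/\Gamma(r,2r)\lesssim1/L$. Theorem 3.1(b), with $c=2$, gives error at most $3r+\varepsilon\le4r$, except with probability $0.06+CL^{-1/3}\le0.1$. ∎

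## B Lower bound proofs

### B.1 Proof of Lemma 3.8

If $r\le\sigma/7$, take $q_w=p_w$. Lemma 3.4 applies with $\lambda=1$, and $K(r)\lesssim\psi(r)$.

Suppose that $r>\sigma/7$. Then $\sigma<14$ and $\psi(r)\asymp r$. If $r>1/3$, let $y$ be a fair sign independent of the Gaussian row $a$. The required second moment is then at most $2$.

It remains to treat $\sigma/7<r\le1/3$. Write $u=a^\top w$. Under $q_w$, keep $a$ Gaussian and let $y\ne\operatorname{sign}u$ with conditional probability

$$
q=\tfrac12e^{-|u|/(16r)}.
$$

Let $p$ be the conditional probability of the same event under $p_x$. The conditional second moment is

$$
\frac{p^2}q+\frac{(1-p)^2}{1-q}\le1+2q+\frac pq,
$$

and $\mathbb Eq\lesssim r$.

Write $a^\top x+\xi_1=\langle x,w\rangle u+W$. The centered Gaussian $W$ is independent of $u$ and has variance at most $\pi^2r^2+\sigma^2\le64r^2$. Since $\langle x,w\rangle\ge1/2$, disagreement forces $|u|\le2|W|$. Therefore

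$$
\mathbb E\frac pq\le2\,\mathbb E\big[e^{|W|/(8r)}\mathbf1\{|u|\le2|W|\}\big]
\lesssim\mathbb E\big[|W|e^{|W|/(8r)}\big]\lesssim r.
$$

The second moment is thus at most $1+Cr$. ∎

### B.2 Proof of Lemma 3.9

Let $R'(\cdot)=\Pr(x^*\in\cdot\,,\ G)$ and

$$
\mathcal X=\{x:P(B(x,r))>e^LP(B(x,2\eta+\varepsilon))\}.
$$

For any $b\in\mathbb S^{n-1}$ and $x\in\mathcal X\cap B(b,\eta)$, the triangle inequality and the coupling give

$$
P(B(x,r))>e^LP(B(b,\eta+\varepsilon))\ge e^LR'(B(b,\eta)).
$$

Consequently,

$$
\int_{\mathcal X\cap B(b,\eta)}\frac{R'(dx)}{P(B(x,r))}\le e^{-L}\qquad\text{for every }b. \tag{15}
$$

Define a measure of total mass at most one by

$$
\mu(dx,dw)=\mathbf1\{x\in\mathcal X,\ d(x,w)\le r\}\frac{R'(dx)\,P(dw)}{P(B(x,r))}.
$$

Let $E_x=\{d(x,\widetilde x)\le\eta\}$. Probabilities of $E_x$ below include the estimator's internal randomness. The probability in the lemma equals $\int p_x^{\otimes m_0}(E_x)\,d\mu$. By Cauchy–Schwarz and Lemma 3.8, it is at most

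$$
e^{Cm_0\psi(r)}\Big(\int q_w^{\otimes m_0}(E_x)\,d\mu\Big)^{1/2}.
$$

Under $q_w^{\otimes m_0}$, the law of $\widetilde x$ does not depend on $x$. Drop the constraint $d(x,w)\le r$, integrate first over $x$, and apply (15) with $b=\widetilde x$. The last integral is at most $e^{-L}$. ∎

### B.3 Proof of Theorem 3.7

*Part (a).* Two independent normalized sign vectors in $\mathbb R^{n-1}$ have inner product above $1/2$ with probability at most $e^{-(n-1)/8}$, by Hoeffding's inequality. A union bound gives unit vectors $u_1,\dots,u_N$ with pairwise Euclidean distances in $[1,2]$. Put

$$
x_j=\big(\sqrt{1-49\eta^2},\ 7\eta u_j\big).
$$

Their pairwise geodesic distances lie in $[7\eta/\pi,7\eta]\subset(2\eta,7\eta]$. The uniform prior satisfies $R(B(x_j,7\eta))=1$ and $R(B(x_j,2\eta))=1/N$. Apply Lemma 3.9 with $P=R$, $z^*=x^*$, $\varepsilon=0$ and $r=7\eta$, and let $L\uparrow\log N$.

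*Part (b).* By rotation invariance, take $x$ to be the first basis vector and $z$ in the span of the first two. For fixed $m$, realize all dimensions using one infinite Gaussian array. Then $Ax$, $Az$ and $y$ do not depend on $n$.

Let $\theta=\pi r$, and let $Q_n$ be the uniform part of $P$, normalized to mass one. A draw from $Q_n$ has the form $(\cos\theta,\ \sin\theta\,W/\|W\|_2)$ with $W\sim\mathcal N(0,I_{n-1})$. Let $A'$ consist of the last $n-1$ columns of $A$. Almost surely $A'A'^\top/n\to I_m$, so the conditional law of $A'W/\|W\|_2$ converges to $\mathcal N(0,I_m)$. The likelihood is bounded and continuous, and hence

$$
\int\prod_i\Phi\Big(\frac{y_ia_i^\top w}\sigma\Big)Q_n(dw)
\longrightarrow\prod_i\Phi\Big(\frac{y_ia_i^\top x}{\bar\sigma}\Big),\qquad
\bar\sigma=\frac{\sqrt{\sigma^2+\sin^2\theta}}{\cos\theta}.
$$

Let $\bar p$ be the law of one measurement of $x$ at noise level $\bar\sigma$. The posterior odds of the uniform part against $z$ converge to

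$$
\frac\delta{1-\delta}\prod_{i=1}^m\frac{d\bar p}{dp_z}(a_i,y_i).
$$

By the law of large numbers and bounded convergence, it suffices to prove

$$
\operatorname{KL}(p_x\|\bar p)<\operatorname{KL}(p_x\|p_z). \tag{16}
$$

Put $b=|a^\top x|/\bar\sigma$ and $\alpha=\bar\sigma/\sigma-1$. Given $a$, the left divergence is at most the chi-square divergence, which is at most

$$
\frac{2\big(\Phi((1+\alpha)b)-\Phi(b)\big)^2}{\Phi(-b)}
\lesssim\min\{1,\alpha^2b^2\}\,e^{-b^2/4}.
$$

Here we bounded the difference by both $\Phi(-b)$ and $\alpha b\phi(b)$. The density of $b$ is at most $\bar\sigma$, and $\mathbb Eb^2=\bar\sigma^{-2}$. Thus

$$
\operatorname{KL}(p_x\|\bar p)\lesssim\min\{\bar\sigma,\ \alpha^2\bar\sigma,\ \alpha^2/\bar\sigma^2\}.
$$

Since $r\le1/4$, we have $\sigma\le\bar\sigma\lesssim\sigma+r$ and

$$
\alpha\le\bar\sigma^2/\sigma^2-1=(1+\sigma^{-2})\tan^2\theta\lesssim(1+\sigma^{-2})r^2.
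$$

Use the three terms of the minimum when $\sigma\le r$, $r<\sigma\le1$ and $\sigma>1$, respectively. In each case $\operatorname{KL}(p_x\|\bar p)\lesssim\gamma(r)$, with $\gamma$ as in Section A.6. On the other hand, Lemma 3.4 and (14) give

$$
\operatorname{KL}(p_x\|p_z)\gtrsim\gamma(\Lambda(\varepsilon))\ge\frac{\Lambda(\varepsilon)}r\,\gamma(r).
$$

This proves (16) once $\Lambda(\varepsilon)/r$ exceeds a large absolute constant. ∎

## C Proofs for adversarial noise

### C.1 Proof of Lemma 4.3

Let $u_i=a_i^\top x+\xi_i$. Let $I_1$ be the set of indices flipped after quantization, and let $I_2$ be the set where adding $\xi'$ changes the sign. Then $|I_1|\le\tau m$. Since $|u_i|\le|\xi_i'|$ on $I_2$, we also have $\sum_{I_2}u_i^2\le\nu^2m$. For any $b,\mu>0$,

$$
\sum_{I_1}|h_i|\le\tau mb+\sum_{i=1}^m|h_i|\mathbf1\{|h_i|>b\}, \tag{17}
$$

$$
\sum_{I_2}|h_i|\le\mu\nu^2m+\sum_{i=1}^m|h_i|\mathbf1\{|h_i|>\mu u_i^2\}. \tag{18}
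$$

Define $U_w$ as the sum of the right sides, omitting (17) if $\tau=0$ and (18) if $\nu=0$. It is a nonnegative constant plus a sum of i.i.d. variables in $[0,4]$. Since $e^u\le1+14u$ on that interval, $\log\mathbb Ee^{U_w}\le14\,\mathbb EU_w$. It remains to choose $b$ and $\mu$ so that $\mathbb EU_w\lesssim m\omega\psi(\rho)/\rho$.

*Case 1: $\rho\ge\sigma$.* Here $\psi(\rho)/\rho\ge1/3$. With $b=2$ and $\mu=\nu^{-4/3}$,

$$
\frac{\mathbb EU_w}m\le2\tau+\nu^{2/3}+2\Pr\big(|u_1|\le\sqrt2\,\nu^{2/3}\big)\lesssim\omega.
$$

*Case 2: $\rho<\sigma$.* Here $\psi(\rho)/\rho\ge\rho/(2\sigma(1+\sigma))$. In the coordinates (6) for the pair $(x,w)$,

$$
|h_1|=2|\Phi(S+T/2)-\Phi(S-T/2)|\le|T|.
$$

The Lebesgue integral of this expression over $S$ is $2|T|$. If $\sigma\le1/2$, then $\rho<1/2$ and the density bound for $S$ applies. In all cases, therefore, $\mathbb E[|h_1|\mid T]\le\min\{1,2\sigma\}|T|$. Gaussian moment bounds now give, for $p\ge1$,

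$$
\mathbb E|h_1|^p\le2\min\{1,\sigma\}\big(\pi\sqrt p\,\rho/\sigma\big)^p. \tag{19}
$$

Take $p=\log(e+\min\{1,\sigma\}/\tau)$ and $b=e\pi\sqrt p\,\rho/\sigma$. Then

$$
\mathbb E|h_1|\mathbf1\{|h_1|>b\}\le b^{1-p}\,\mathbb E|h_1|^p\le2\tau b.
$$

So the right side of (17) has mean at most $3m\tau b\lesssim m\omega\rho/(\sigma(1+\sigma))$.

Given $a_1$, the density of $u_1$ is at most $1/(2\sigma)$. By (19) with $p=3/2$,

$$
\mathbb E|h_1|\mathbf1\{|h_1|>\mu u_1^2\}
\le\frac{\mathbb E|h_1|^{3/2}}{\sigma\sqrt\mu}
\lesssim\frac{(\rho/\sigma)^{3/2}}{(1+\sigma)\sqrt\mu}.
$$

Set $\omega_1=(1+\sigma)^{1/3}\nu^{2/3}$ and $\mu=\rho/(\sigma\omega_1^2)$. Both terms on the right of (18) then have mean $\lesssim m\omega_1\rho/(\sigma(1+\sigma))$. ∎

### C.2 Proof of Theorem 4.1

*Part (a).* Condition on $x^*=x$, and use the notation of Lemma 4.3, with $U_x=0$. The density of (4) with respect to $P$ is proportional to $e^{-\mathcal L(w)/8}$, where

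$$
\mathcal L(w)=\sum_i\big[h_i^2-2h_i(y_i-g(a_i^\top x))\big].
$$

Let $\mathcal L^0$ be the same expression with $y^0$ in place of $y$. Then $|\mathcal L-\mathcal L^0|\le4U_w$. For every admissible corruption,

$$
e^{\pm\mathcal L(w)/8}\le W_\pm(w):=e^{\pm\mathcal L^0(w)/8+U_w/2}.
$$

Given $a_i$, the variable $y_i^0-g(a_i^\top x)$ is centered and ranges over an interval of length two. By Hoeffding's lemma, its moment generating function at $\pm h_i/2$ is at most $e^{h_i^2/8}$. Since $h_i^2\le4$,

$$
\mathbb Ee^{-\mathcal L^0/4}\le\big(\mathbb Ee^{-h_1^2/8}\big)^m\le e^{-mD(\rho)/16},\qquad
\mathbb Ee^{\mathcal L^0/4}\le\big(\mathbb Ee^{3h_1^2/8}\big)^m\le e^{mD(\rho)}.
$$

Put $M=m\psi(r)\ge\log(2/\zeta)$. Combine these bounds with Cauchy–Schwarz, Lemma 4.3, $D\asymp\psi$ and $\omega\le r$. For an absolute constant $C_1\ge1$, we obtain

$$
\mathbb EW_-(w)\le e^{-m\psi(\rho)/C_1}\quad(\rho\ge C_1r),\qquad
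\mathbb EW_+(w)\le e^{C_1M}\quad(\rho\le2r). \tag{20}
$$

Fix the least integer $J$ with $2^J\ge64C_1(C_1+1)$. For each $j\ge J$ with $r_j=2^jr<1$, define

$$
H_j=\{w:r_j<d(x^*,w)\le2r_j\},\qquad
M_j=\frac{m\psi(r_j)}{C_1}\ge64(C_1+1)2^{j-J}M.
$$

Let $B_0=B(x^*,2r)$. Consider the inequalities

$$
\int_{B_0}W_+\,dP\le P(B_0)e^{(C_1+1)M}, \tag{21}
$$

$$
\int_{H_j}W_-\,dP\le P(H_j)e^{-3M_j/4}, \tag{22}
$$

$$
P(H_j)\le e^{M_j/4}P(B_0). \tag{23}
$$

By (20) and Markov's inequality, (21) fails with probability at most $e^{-M}$, and (22) fails with probability at most $e^{-M_j/4}$.

Now remove the conditioning. Run the estimator $\widetilde x$ of Definition 2 on $m_0$ uncorrupted measurements, and put $G'=G\cap\{d(x^*,\widetilde x)\le\eta\}$. Then $\Pr(G')\ge1-\delta-\delta_0$. Since $2\eta+\varepsilon\le2r$, Lemma 3.9 bounds the probability that $G'$ occurs and (23) fails by

$$
e^{Cm_0\psi(2r_j)-M_j/8}\le e^{-M_j/16}.
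$$

The last step uses the assumption that $m$ is a sufficiently large multiple of $m_0$.

On $G$ we have $P(B_0)>0$ almost surely, because $B_0\supset B(z^*,r)$. If (21) holds, Cauchy–Schwarz gives

$$
\int e^{-\mathcal L/8}\,dP\ge\frac{P(B_0)^2}{\int_{B_0}W_+\,dP}\ge P(B_0)e^{-(C_1+1)M}.
$$

If (22) and (23) also hold, then

$$
\Pi(H_j\mid y,A)\le e^{(C_1+1)M-M_j/2}\le e^{-M_j/4}.
$$

The shells cover $\{w:d(x^*,w)>2^Jr\}$. Since $M_j/16\ge8\cdot2^{j-J}M$ and $M\ge\log2$,

$$
\Pr\big(d(x^*,\widehat x)>2^Jr\big)
\le\delta_0+\delta+e^{-M}+3\sum_je^{-M_j/16}
\le\delta_0+\delta+2e^{-M}.
$$

Finally, $2e^{-M}\le\zeta$.

*Part (b).* Let $C_0$ be the constant in part (a). For a sufficiently large absolute constant $L$, put

$$
t=L\Big(\eta+\frac km+\sqrt{\frac{(\sigma+\sigma^2)k}m}\Big).
$$

We may assume $t\le1/2$. Then $m\ge L$ and $m\psi(t)\ge Lk/2$. With $m_0=\lfloor m/(2C_0)\rfloor$, Lemma 3.6 at the radii $(t/2,t)$ shows that $R$ is $(m_0,t,\delta+\zeta/2)$-recoverable. Apply part (a) with $r=t+\varepsilon+\omega$ and with $\zeta/2$ in place of $\zeta$. ∎

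### C.3 Proof of Proposition 4.2

Let $R$ be uniform on two points $x,x'$ at distance

$$
r=L^{-1}\min\big\{1,\ \max\{(1+\sigma)\tau,\ (1+\sigma)^{1/3}\nu^{2/3}\}\big\},
$$

where $L\ge2$ is a large absolute constant. Put $u=Ax+\xi$ and $u'=Ax'+\xi$, and let $I$ be the set of indices where their signs differ.

The difference $t_i=u_i'-u_i$ has standard deviation at most $\pi r$. It is independent of $(u_i+u_i')/2$, whose variance is at least $1/2+\sigma^2$. Since $i\in I$ implies $|u_i+u_i'|\le|t_i|$, we have $\Pr(i\in I\mid t_i)\lesssim|t_i|/(1+\sigma)$. Hence

$$
\mathbb E|I|\lesssim\frac{mr}{1+\sigma},\qquad
\mathbb E\sum_{i\in I}t_i^2\lesssim\frac{mr^3}{1+\sigma}.
$$

By Markov's inequality, with probability at least $1/2$, either $|I|\le\tau m$ or $\sum_{i\in I}t_i^2\le\nu^2m$. This event depends only on $(A,\xi)$.

When it occurs and $x^*=x$, the adversary presents $\operatorname{sign}(u')$, either by flipping the entries in $I$ or by taking $\xi_i'=t_i\mathbf1\{i\in I\}$. Otherwise the adversary does nothing. On this event the two signals produce identical data, and every output is at distance at least $r/2$ from one of them. The error is therefore at least $r/2$ with probability at least $1/4$. ∎
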